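# Bernstein's inequality in the semidefinite order for operators with polynomially decaying variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a sum of bounded, centered, independent self-adjoint operators whose variance is dominated by an operator $V$ with eigenvalues $O(k^{-p})$, $p>1$. We prove a Bernstein inequality for it in the semidefinite order. The only new term is a multiple of $V^\alpha$, $\alpha=\frac{p-1}{2p-1}$, which does not depend on the confidence level. There is no logarithmic factor, and the exponent is optimal. We prove a somewhat weaker bound for martingales whose predictable variation is dominated by $V$, and give an application to integral operators. For Rademacher series with $\lambda_k(V)\sim k^{-p}$, we find the best constant in front of $V^\alpha$ modulo finite rank.

## 1. Introduction

Concentration inequalities for a sum $S_n$ of random self-adjoint operators usually control its norm [AW02], [Tro11], [Tro12]. Hsu, Kakade and Zhang [HKZ11] and Minsker [Min17] replaced the dimension in these inequalities by trace quantities such as the effective rank of the variance $V$. The constants were recently improved in [MR26]. All these bounds say that $-tI\preceq S_n\preceq tI$, so they assign the same error to every direction, however small its variance. In infinite dimensions $S_n$ is compact, while $tI$ is not. How small can a deterministic operator $T$ be if $-T\preceq S_n\preceq T$ is to hold with high probability?

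We study this question under the decay condition $\lambda_k(V)\lesssim k^{-p}$, $p>1$, which is the example singled out in [Min17]. Commuting summands suggest $T\approx V^{1/2}$, up to logarithms. The general result known to us is the operator Chebyshev inequality of [AW02]; see [WR25] for time-uniform inequalities of this kind. It bounds the failure probability by $\operatorname{tr}(VT^{-2})$. For $T=cV^\beta$ this requires $\beta<\frac{p-1}{2p}$ and gives only a polynomial tail. We show that the correct exponent lies strictly between these two values:
$$\alpha=\frac{p-1}{2p-1}.$$
It is attained with exponential tails and without logarithmic loss. The only multiple of the identity that remains is the usual term proportional to the size of one summand.

Sections 2 and 3 treat independent sums and martingales. Section 4 gives bounds for general weights and the sharp constant, both for Rademacher series. Section 5 concerns empirical integral operators.

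## 2. Semidefinite Bernstein inequality for independent operators

Operators act on a separable Hilbert space $\mathbb H$, which we complexify if necessary. We write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert–Schmidt norms, $|\cdot|$ for the norm of $\mathbb H$, and $f\otimes g=\langle\cdot,g\rangle f$. The notation $\pm S\preceq T$ means $-T\preceq S\preceq T$. For positive invertible $T$ it is equivalent to $\|T^{-1/2}ST^{-1/2}\|\le1$, and it always implies
$$|\langle Sf,g\rangle|^2\le\langle Tf,f\rangle\langle Tg,g\rangle.\tag{2.1}$$
Throughout, $S_n=\sum_{i\le n}X_i$, and $r_1,r_2,\dots$ are independent symmetric signs. We fix $p>1$ and put $\alpha=\frac{p-1}{2p-1}$. Unless stated otherwise, $C$ denotes constants depending only on $p$. Our assumption on the positive compact operator $V$ is that its decreasingly ordered eigenvalues satisfy
$$\lambda_k\le\sigma^2k^{-p},\qquad k\ge1.\tag{2.2}$$

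**Theorem 2.1.** *Let $X_1,\dots,X_n$ be independent self-adjoint Hilbert–Schmidt operators with $\mathbb EX_i=0$ and $\|X_i\|\le U$ a.s. Suppose that $\sum_i\mathbb EX_i^2\preceq V$, where $V$ satisfies (2.2). Then for $u\ge1$ and $0<\varepsilon\le1$, with probability at least $1-e^{-u}$,*
$$\pm S_n\preceq(1+\varepsilon)\sqrt{2u}\,V^{1/2}+\frac C\varepsilon\left(\sigma^{1-2\alpha}V^\alpha+uU\,I\right).$$

**Remarks.**

1. *The term $V^\alpha$ cannot be replaced by $f(V)$ with $f(x)=o(x^\alpha)$ as $x\to0$.* Take $V=\operatorname{diag}(k^{-p})$ and a large $m$. Put $s=\sum_{m<l\le2m}\lambda_l\asymp m^{1-p}$ and $k=\lfloor s^{-1/p}\rfloor\le m$, and let
$$X_l=r_l\sqrt{\lambda_l}\,(e_k\otimes e_l+e_l\otimes e_k),\qquad m<l\le2m.$$
Then $\sum X_l^2\preceq V$, we may take $U=m^{-p/2}$, and the sum $S$ satisfies $|Se_k|^2=s$. By (2.1), $\pm S\preceq\operatorname{diag}(t_j)$ forces $s\le t_k\max_{m<l\le2m}t_l$. But $(\lambda_k\lambda_m)^\alpha\asymp m^{-(2p-1)\alpha}\asymp s$, while $\lambda_j^{1/2}$, $f(\lambda_j)$ and $U$ are all $o(\lambda_j^\alpha)$ at the indices involved. For fixed $u,\varepsilon$ and large $m$, the modified inequality therefore fails for every choice of signs.

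2. *Summability of the eigenvalues is necessary.* If $\operatorname{tr}V=\infty$, use the same example with $k=1$ and arbitrarily distant indices $l$ of total variance between $\lambda_1/2$ and $\lambda_1$. It shows that no bound $\pm S\preceq T+cU\,I$ with $T$ compact can serve for all sums with variance at most $V$.

3. Once Lemma 3.2 below is known, one can apply the inequalities of [Min17], [MR26] to $T^{-1/2}S_nT^{-1/2}$. The effective rank may then be a power of $\sigma/U$. This costs a factor $\sqrt{\log(\sigma/U)}$ in front of $V^\alpha$, which diverges in the Gaussian limit $U\to0$.

*Proof.* We take $\sigma=1$ by scaling. As in [Min17], it suffices to work in finite dimensions. Indeed, let finite-rank projections $P_j$ commute with $V$ and increase to $I$. Since $(P_jXP_j)^2\preceq P_jX^2P_j$, the compressions satisfy the hypotheses. The events on which the compressed inequalities hold decrease to the desired event.

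We use two facts proved in Section 3 without independence. First, integrating the tail bound of Theorem 3.1 gives
$$\mathbb E\|T_0^{-1/2}S_nT_0^{-1/2}\|\le C_0,\qquad T_0=V^\alpha+UI,\tag{2.3}$$
with $C_0$ depending only on $p$. Second, Lemma 3.3(b) shows that for $T\succ0$ commuting with $V$ and $|v|=1$,
$$\sum_i\mathbb E\langle T^{-1/2}X_iT^{-1/2}v,v\rangle^2\le\|VT^{-2}\|.\tag{2.4}$$
Independence enters through the following form of Talagrand's inequality.

**Theorem** (Klein–Rio [KR05]). *Let $\zeta=\sup_f\sum_if_i(X_i)$, where the $X_i$ are independent and $f$ ranges over a countable class with $\mathbb Ef_i(X_i)=0$, $|f_i|\le b$ and $\sum_i\mathbb Ef_i(X_i)^2\le s^2$. Then, for $x>0$,*
$$\mathbb P(\zeta\ge\mathbb E\zeta+x)\le\exp\Big(-\frac{x^2}{2(s^2+2b\,\mathbb E\zeta)+3bx}\Big).$$

In particular, $\zeta\le2\mathbb E\zeta+s\sqrt{2u}+4bu$ with probability at least $1-e^{-u}$. Put
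$$T=(1+\varepsilon)\sqrt{2u}\,V^{1/2}+A(V^\alpha+uUI),\qquad\zeta=\|T^{-1/2}S_nT^{-1/2}\|.$$
Then $\zeta$ is the supremum of $\pm\sum_i\langle T^{-1/2}X_iT^{-1/2}v,v\rangle$ over a countable set of unit vectors. We may take $b=1/(Au)$. By (2.4), we may take $s\sqrt{2u}=1/(1+\varepsilon)$, and by (2.3), $\mathbb E\zeta\le C_0/A$. Hence, with the required probability,
$$\zeta\le\frac1{1+\varepsilon}+\frac{2C_0+4}A.$$
This is at most $1$ for $A=(4C_0+8)/\varepsilon$. $\square$

## 3. Semidefinite Bernstein inequality for martingales

Let $X_1,X_2,\dots$ be martingale differences with respect to a filtration $(\mathcal F_i)$. Write $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_i]$ and $W_n=\sum_{i\le n}\mathbb E_{i-1}X_i^2$.

**Theorem 3.1.** *Let the $X_i$ be self-adjoint Hilbert–Schmidt operators with $\|X_i\|\le U$ a.s., and let $V$ be a deterministic operator satisfying (2.2). Then for $u\ge1$, with probability at least $1-e^{-u}$,*
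$$\pm S_n\preceq C\left(\sqrt u\,\sigma^{1-2\alpha}V^\alpha+uU\,I\right)\qquad\text{for all }n\text{ such that }W_n\preceq V.$$

**Remarks.**

1. Here $\sqrt u$ multiplies $V^\alpha$ rather than $V^{1/2}$. We do not know whether the sharper form of Theorem 2.1 holds for martingales.

2. The martingale bound of [Min17] uses only $\|W_n\|$ and $\mathbb EW_n$. That information is not enough here. For $V=\operatorname{diag}(k^{-p})$ we have $\sum\lambda_k^{1-2\alpha}=\infty$. So for any $A$ there is a finitely supported probability vector with $q_k\le A^{-2}\lambda_k^{1-2\alpha}$, carried by indices with $A\lambda_k^\alpha\le1$. Draw $k$ from $q$, and run a simple random walk with very small steps along $e_k\otimes e_k$, with total variance $A^2\lambda_k^{2\alpha}$. Then $\|W_n\|\le1$ and $\mathbb EW_n\preceq V$, but $|\langle S_ne_k,e_k\rangle|$ is typically of order $A\lambda_k^\alpha$.

The proof uses three lemmas, all in finite dimensions. We shall also need the elementary inequality
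$$A\preceq2QAQ+2Q^\perp AQ^\perp,\tag{3.1}$$
valid for $A\succeq0$ and any orthogonal projection $Q$. Let $\phi(x)=e^x-x-1$. The first lemma is a reformulation of Minsker's argument.

**Lemma 3.1.** *Let $D_1,\dots,D_n$ be self-adjoint martingale differences with $\|D_i\|\le1$, and let $\Lambda=\sum\mathbb E_{i-1}D_i^2$. For $\theta,u>0$, with probability at least $1-e^{-u}$,*
$$\theta\sum D_i\preceq\phi(\theta)\Lambda+\big(u+\log(2+2\phi(\theta)\,\mathbb E\operatorname{tr}\Lambda)\big)I.$$

*Proof.* Put $H=\theta\sum D_i-\phi(\theta)\Lambda$. The trace exponential supermartingale of [Tro11], which rests on Lieb's theorem, gives $\mathbb E\operatorname{tr}e^H\le\operatorname{tr}I$. Therefore
$$\mathbb E\operatorname{tr}\phi(H)\le-\mathbb E\operatorname{tr}H=\phi(\theta)\,\mathbb E\operatorname{tr}\Lambda.$$
Since $\phi\ge0$ and $e^x\le2+2\phi(x)$, we have $e^{\lambda_{\max}(H)}\le2+2\operatorname{tr}\phi(H)$. Apply Markov's inequality. $\square$

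In the next two lemmas, $n$ is fixed, $V\succeq0$ is arbitrary, and $W_n\preceq V$ a.s. The weight $Z\succ0$ is deterministic and commutes with $V$. In a common eigenbasis, $V=\operatorname{diag}(\lambda_k)$ and $Z=\operatorname{diag}(z_k)$. Define
$$\Phi(B)=\sum_{i\le n}\mathbb E_{i-1}(X_iBX_i),\qquad h_Z(x)=\int_0^\infty\min\Big(x,\sum_{k:\,z_k>z}\lambda_k\Big)\,dz.$$

**Lemma 3.2.** *We have $\Phi(Z)\preceq2h_Z(V)$. If (2.2) holds with $\sigma=1$ and $ZV^\alpha\preceq I$, then $h_Z(x)\le Cx^\alpha$.*

*Proof.* Let $P_z=\mathbf 1_{(z,\infty)}(Z)$ and $\tau(z)=\operatorname{tr}(VP_z)$. Then $\Phi(P_z)\preceq W_n\preceq V$, and also
$$\|\Phi(P_z)\|\le\operatorname{tr}\Phi(P_z)=\operatorname{tr}(P_zW_n)\le\tau(z).$$
Applying (3.1) with $Q=\mathbf 1_{[0,\tau(z)]}(V)$ gives $\Phi(P_z)\preceq2\min(V,\tau(z))$. The first claim follows because $Z=\int_0^\infty P_z\,dz$.

Under the additional assumptions, $z_k>z$ implies $\lambda_k<z^{-1/\alpha}$. Thus
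$$\tau(z)\le\sum_k\min(k^{-p},z^{-1/\alpha})\le Cz^{-(1-1/p)/\alpha}=Cz^{-1/(1-\alpha)}.$$
The last equality is where the value of $\alpha$ is used. Finally, $\int_0^\infty\min(x,z^{-1/(1-\alpha)})\,dz=x^\alpha/\alpha$. $\square$

For $Z=V^{-\alpha}$, the weighted sum thus has bounded variance, but the trace of that variance need not stay bounded as the dimension grows. We therefore split each weighted summand into a smoothed triangular part and its adjoint. One of the two variances of the triangular part has a bounded Hilbert–Schmidt norm. Set
$$\widetilde X_i=Z^{1/2}X_iZ^{1/2},\qquad(Y_i)_{kl}=\frac{z_l}{z_k+z_l}(\widetilde X_i)_{kl},\qquad M=\sum_{i\le n}Y_i,\qquad\Gamma=\tfrac14VZ^2.$$
Then $\widetilde X_i=Y_i+Y_i^*$ and $Z^{1/2}S_nZ^{1/2}=M+M^*$.

**Lemma 3.3.**

(a) *$\|Y_i\|\le\frac12\|X_i\|\|Z\|$, $\;Y_iY_i^*\preceq2\widetilde X_i^2+2Y_i^*Y_i$, and $\|\sum Y_i^*Y_i\|\le\frac14\|Z(\sum X_i^2)Z\|$.*

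(b) *$\sum\mathbb E_{i-1}Y_i^*Y_i\preceq\Gamma$, and $\sum\mathbb E\langle\widetilde X_iv,v\rangle^2\le\|VZ^2\|$ for $|v|=1$.*

(c) *For every deterministic orthogonal projection $P$ commuting with $\Gamma$,*
$$\mathbb E\Big\|MPM^*-\sum Y_iPY_i^*\Big\|_2^2\le4\operatorname{tr}(P\Gamma^2).$$

*Proof.* We use an integral formula familiar from the operator arithmetic–geometric mean inequality [Kos98]. The probability measure $d\mu=dt/\cosh\pi t$ has characteristic function $1/\cosh(s/2)$. Comparing entries gives
$$Y_i=\frac12\int Z^{\mathrm it}X_iZ^{1-\mathrm it}\,d\mu(t).$$
This yields the bound on $\|Y_i\|$. Since $B\mapsto B^*B$ is convex in the semidefinite order,
$$Y_i^*Y_i\preceq\frac14\int Z^{1+\mathrm it}X_i^2Z^{1-\mathrm it}\,d\mu(t).$$
Summing over $i$ proves the last claim of (a). Taking conditional expectations first, and using $ZV=VZ$, proves the first claim of (b). The remaining claims follow from $Y_i=\widetilde X_i-Y_i^*$ and $|\langle\widetilde X_iv,v\rangle|\le2|Y_iv|$.

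For (c), let $M_j=\sum_{i\le j}Y_iP$ and $c_i=\mathbb E_{i-1}(PY_i^*Y_iP)$, so that $\sum c_i\preceq P\Gamma$. The operator in question is $N+N^*$, where $N=\sum_iM_{i-1}PY_i^*$ is a sum of martingale differences. Each $c_i$ is positive and $\mathcal F_{i-1}$-measurable, and $M_{i-1}^*M_{i-1}\preceq\mathbb E_{i-1}M_n^*M_n$. Hence
$$\mathbb E\|N\|_2^2=\sum_i\mathbb E\operatorname{tr}(M_{i-1}^*M_{i-1}c_i)\le\mathbb E\operatorname{tr}\Big(M_n^*M_n\sum_ic_i\Big)\le\operatorname{tr}\big(\mathbb E[M_n^*M_n]\,P\Gamma\big)\le\operatorname{tr}(P\Gamma^2).\qquad\square$$

*Proof of Theorem 3.1.* Replace $X_i$ by $X_i\mathbf 1\{W_i\preceq V\}$, which is allowed because $W_i$ is predictable, and stop the martingale when the asserted bound first fails. This reduces the theorem to a single fixed $n$ with $W_n\preceq V$ a.s. As before, we assume finite dimension and $\sigma=1$. It is enough to obtain failure probability $Ce^{-u}$, since $u$ can then be replaced by $u+\log C$. Put
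$$b=\sqrt u\,U,\qquad T=V^\alpha+bI,\qquad Z=T^{-1}.$$
We have to show that $\|M\|\le C\sqrt u$.

*Step 1: the square function.* Let $0\preceq B\preceq I$ be deterministic, and let $A_i=b^{-2}X_iBX_i$. Then $0\preceq A_i\preceq I$. So $D_i=A_i-\mathbb E_{i-1}A_i$ satisfies $\|D_i\|\le1$ and $\sum\mathbb E_{i-1}D_i^2\preceq b^{-2}\Phi(B)\preceq b^{-2}V$. By Lemma 3.1, with probability at least $1-e^{-u}$,
$$\sum X_iBX_i\preceq\frac{e^\theta-1}\theta\,\Phi(B)+\frac{b^2}\theta\big(u+\log(2+2e^\theta b^{-2}\operatorname{tr}V)\big)I.$$
Let $\ell=1+\log_+(1/b)$ and $\delta=\frac1{2(p-1)}$, so that $1/\alpha=2+2\delta$. The choices $\theta=1$ and $\theta=\delta\ell$ give, with probability at least $1-2e^{-u}$,
$$\sum X_iBX_i\preceq2\Phi(B)+Cu\ell b^2I,\qquad\sum X_iBX_i\preceq e^{\delta\ell}V+Cub^2I.\tag{3.2}$$

Let $Q=\mathbf 1_{(b\ell,\infty)}(V^\alpha)$. On the range of $Q$ we have $\ell b^2I\preceq bT$. On the range of $Q^\perp$ we have $e^{\delta\ell}V\preceq Cb^2I$. Indeed, for $b\le1$,
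$$e^{\delta\ell}(b\ell)^{1/\alpha}=e^\delta b^{2+\delta}\ell^{1/\alpha}\le Cb^2,$$
while for $b>1$ we have $\ell=1$ and $V\preceq I$. Now apply (3.1), using the first bound of (3.2) on $Q$ and the second on $Q^\perp$:
$$\sum X_iBX_i\preceq4Q\Phi(B)Q+Cub\,T.$$

For $B=I$ this gives $\sum X_i^2\preceq CuT^2$, because $V\preceq V^{2\alpha}\preceq T^2$. For $B=bZ$, together with Lemma 3.2, it gives $\sum X_iZX_i\preceq CuT$, that is, $\sum\widetilde X_i^2\preceq CuI$. By Lemma 3.3(a), with probability at least $1-4e^{-u}$,
$$\Big\|\sum Y_iY_i^*\Big\|\le Cu.\tag{3.3}$$

*Step 2: distant columns.* Let $m=\lceil e^{(2p-1)u}\rceil$, and let $P$ project onto the first $m$ eigenvectors of $V$ (take $P=I$ if the dimension is smaller). Since $\Gamma\preceq V^{1-2\alpha}$ and $1-2\alpha=\frac1{2p-1}$,
$$\operatorname{tr}(P^\perp\Gamma^2)\le\sum_{k>m}k^{-1-1/(2p-1)}\le Ce^{-u}.$$
By Lemma 3.3(c), Chebyshev's inequality and (3.3), with probability at least $1-Ce^{-u}$,
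$$\|MP^\perp\|^2\le\Big\|\sum Y_iP^\perp Y_i^*\Big\|+1\le Cu.$$

*Step 3: the first $m$ columns.* Apply Lemma 3.1 with $\theta=1$ to
$$D_i=\sqrt u\begin{pmatrix}0&Y_iP\\PY_i^*&0\end{pmatrix}.$$
Here $\|D_i\|\le\sqrt u\,U/(2b)\le1$. By Lemmas 3.2 and 3.3,
$$\sum\mathbb E_{i-1}Y_iY_i^*\preceq2Z^{1/2}\Phi(Z)Z^{1/2}+2\Gamma\preceq CI,\qquad\sum\mathbb E_{i-1}Y_i^*Y_i\preceq\Gamma\preceq\tfrac14I.$$
Thus $\|\Lambda\|\le Cu$ and $\operatorname{tr}\Lambda\le2u\operatorname{tr}(P\Gamma)\le um$. With probability at least $1-e^{-u}$,
$$\sqrt u\,\|MP\|\le Cu+\log(2+2um)\le Cu.$$
Together with Step 2, this gives $\|M\|\le C\sqrt u$. $\square$

## 4. General weights and the sharp constant for Rademacher series

In this section $S=\sum_ir_iA_i$, where the $A_i$ are deterministic and self-adjoint. We call $S$ *admissible* if $\sum A_i^2\preceq V$. For an arbitrary spectrum, the function $h_Z$ determines the worst case up to a Hilbert–Schmidt error term.

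**Proposition 4.1.** *Let $V\succeq0$ and $Z\succ0$ be commuting matrices, and let $a=\|Zh_Z(V)\|$. Then*
$$\frac a2\le\sup_{S\text{ admissible}}\mathbb E\|Z^{1/2}SZ^{1/2}\|^2\le16a+4\|VZ^2\|_2.$$

*Proof.* By Lemmas 3.2 and 3.3, $\|\sum Y_iY_i^*\|\le4a+2\|\Gamma\|$, and hence $\mathbb E\|M\|^2\le4a+4\|\Gamma\|_2$. This proves the upper bound.

For the lower bound, fix $k$. Choose $q_l\in[0,\lambda_l]$ greedily, in decreasing order of $z_l$, until $\sum q_l=\lambda_k$. Then $\sum q_lz_l=h_Z(\lambda_k)$. The coefficients $\sqrt{q_l}(e_k\otimes e_l+e_l\otimes e_k)$, $l\ne k$, give an admissible sum with squared weighted norm $z_k\sum_{l\ne k}q_lz_l$. The single coefficient $\sqrt{q_k}\,e_k\otimes e_k$ gives $z_k^2q_k$. These two values add up to $z_kh_Z(\lambda_k)$. $\square$

When the eigenvalues have exact asymptotics, the best constant can be computed modulo finite rank. Define
$$\gamma=\Big(\frac{4\pi}{(1-\alpha)\sin\pi\alpha}\Big)^{1-\alpha}\exp\Big(\frac2\pi\int_0^{\pi(1-\alpha)}\log\sin\theta\,d\theta\Big),\qquad c_p=\sqrt{(p-1)^{\alpha-1}\gamma}.$$

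**Theorem 4.1.** *Let $V$ be positive, compact and injective, with $k^p\lambda_k\to1$. For every admissible series $S$, finite or infinite, the matrix $\widetilde S=V^{-\alpha/2}SV^{-\alpha/2}$ defines a bounded operator a.s. Its essential norm is a.s. constant and at most $c_p$, and equality holds for some admissible series.*

*In particular, for $c>c_p$ the operators $\pm S-cV^\alpha$ have a.s. finitely many positive eigenvalues. There is an admissible series for which they have infinitely many whenever $c<c_p$.*

For example, $p=2$ gives $\alpha=1/3$ and $c_2\approx1.96$. The constant comes from the following operator inequality, whose scalar version has best constant $1/\alpha$.

**Lemma 4.1.** (a) *Let $V$ be positive, compact and injective, and let $w(s)$, $s>0$, be a measurable family of positive contractions. Then*
$$\int_0^\infty w(s)^2\,ds\preceq V\quad\Longrightarrow\quad\int_0^\infty s^{\alpha-1}w(s)^2\,ds\preceq\gamma V^\alpha.$$

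(b) *For every $\gamma'<\gamma$ there are a diagonal $d\times d$ matrix $D\succ0$, a vector $v\in\mathbb C^d$, and a continuous compactly supported $y:(0,\infty)\to\mathbb C^d$ such that*
$$|y(s)|\le1,\qquad\int y\otimes y\,ds\preceq D,\qquad\int s^{\alpha-1}|\langle v,y(s)\rangle|^2\,ds>\gamma'\langle D^\alpha v,v\rangle.$$

We reduce the lemma to a three-lines problem with an $L^2$ bound on one edge of a strip and an $L^\infty$ bound on the other. That problem was solved by Carvalho Corso and Ried [CR24] in their work on the Cwikel–Lieb–Rozenblum inequality; see also [Car24]. We include the short argument that we need.

*Proof.* The harmonic measure of the strip $0<\operatorname{Re}\zeta<1$ at the point $\alpha$ has density
$$\omega(t)=\frac{\sin\pi\alpha}{2(\cosh\pi t-\cos\pi\alpha)}$$
on the left edge. Put $h=4\pi\omega/(1-\alpha)$. The substitution $e^{-\pi t}=\sin(\theta+\pi\alpha)/\sin\theta$, $0<\theta<\pi(1-\alpha)$, gives $\omega\,dt=d\theta/\pi$ and $\omega=\sin\theta\,\sin(\theta+\pi\alpha)/\sin\pi\alpha$. Hence
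$$\int\omega=1-\alpha,\qquad\int h=4\pi,\qquad\int\omega\log h=\log\gamma.\tag{4.1}$$

(a) Let $f=\sum f_ke_k$ be a unit vector that is finitely supported in the eigenbasis of $V$. Let $g\in L^2((0,\infty);\mathbb H)$ have norm one and compact support. The entire function
$$F(\zeta)=\int s^{(\zeta-1)/2}\langle w(s)V^{-\zeta/2}f,g(s)\rangle\,ds$$
is bounded on the strip. By Cauchy–Schwarz and the hypothesis, $|F(1+\mathrm it)|\le1$. On the left edge, expand $f$ and apply Plancherel's theorem in the variable $\log s$:
$$\|F(\mathrm i\,\cdot)\|_{L^2}\le\sqrt{4\pi}\sum_k|f_k|\Big(\int|\langle e_k,w(s)g(s)\rangle|^2ds\Big)^{1/2}\le\sqrt{4\pi}.$$
Hirschman's form of the three-lines lemma [Hir53] gives $\log|F(\alpha)|\le\int\omega(t)\log|F(\mathrm it)|\,dt$. By (4.1) and Jensen's inequality,
$$\log\frac{|F(\alpha)|^2}\gamma\le\int\omega\log\frac{|F(\mathrm it)|^2}{h(t)}\,dt\le(1-\alpha)\log\Big(\frac1{4\pi}\int|F(\mathrm it)|^2dt\Big)\le0.$$
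Taking the supremum over $g$ yields $\int s^{\alpha-1}|w(s)V^{-\alpha/2}f|^2ds\le\gamma$. Density and Fatou's lemma complete the proof of (a).

(b) Take the outer function on the strip with boundary modulus $\sqrt h$ on the left and $1$ on the right. It is bounded, and by (4.1) its squared modulus at $\alpha$ is $\gamma$. Multiply it by $e^{\varepsilon(\zeta^2-1)}$ with small $\varepsilon>0$. The result $F$ decays rapidly in the strip and satisfies
$$|F(\mathrm it)|^2\le h(t),\qquad|F(1+\mathrm it)|\le1,\qquad|F(\alpha)|^2>\gamma'.$$
By Cauchy's theorem and dominated convergence,
$$\psi(x)=\frac1{4\pi}\int F(c+\mathrm it)\,e^{(c+\mathrm it)x/2}\,dt$$
does not depend on $c\in[0,1]$. Taking $c=0$ shows that $\|\psi\|_{L^2}\le1$.

Put $\psi_s=\psi(\cdot-\log s)$. For compactly supported $v\in L^2(\mathbb R)$, let $\hat v_c(t)=\int e^{(c-\mathrm it)x/2}v(x)\,dx$. Plancherel's theorem gives
$$\int_0^\infty s^{c-1}|\langle v,\psi_s\rangle|^2ds=\frac1{4\pi}\int|F(c+\mathrm it)|^2|\hat v_c(t)|^2dt,\qquad\frac1{4\pi}\int|\hat v_c|^2dt=\int e^{cx}|v|^2dx.$$
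For $c=1$ we obtain
$$\int|\langle v,\psi_s\rangle|^2ds\le\int e^x|v|^2dx\quad\text{for all such }v.\tag{4.2}$$
For $c=\alpha$ and $v=e^{-\alpha x/2}\mathbf 1_{[-N,N]}$, the function $|\hat v_\alpha|^2$ is a multiple of a Fejér kernel. So for large $N$,
$$\int s^{\alpha-1}|\langle v,\psi_s\rangle|^2ds>\gamma'\int e^{\alpha x}|v|^2dx.\tag{4.3}$$
Both inequalities persist when $\psi_s$ is multiplied by a suitable continuous compactly supported cutoff $0\le\chi(s)\le1$.

Divide $[-N,N]$ into $d$ equal intervals, and let $P_d$ project onto the span of their indicators. Let $D$ be the compression of multiplication by $e^x$ to this span, and let $y(s)=\chi(s)P_d\psi_s$. Then $D$ is diagonal, and (4.2) gives $\int y\otimes y\,ds\preceq D$. Since $P_dv\to v$ and $\langle D^\alpha P_dv,P_dv\rangle\to\int e^{\alpha x}|v|^2$, inequality (4.3) gives the last assertion for $P_dv$ when $d$ is large. $\square$

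*Proof of Theorem 4.1.* Constants may now depend on $V$.

*Step 1: a formula for the essential norm.* Let $Z=V^{-\alpha}$. Define the infinite matrices $\widetilde A_i$ and $Y_i$ as in Section 3, with $A_i$ in place of $X_i$, and put $M=\sum r_iY_i$. The operator $\Gamma=\frac14V^{1-2\alpha}$ is Hilbert–Schmidt. Apply Lemmas 3.2 and 3.3 to finite sums and finite sections, and pass to the limit. We find that $\sum Y_i^*Y_i\preceq\Gamma$, that
$$G=\sum\widetilde A_i^2\qquad\text{and}\qquad R=\sum Y_iY_i^*$$
are bounded, and that $\mathbb E\|M\|^2<\infty$. In particular, $\widetilde S=M+M^*$ is bounded a.s.

The series $\sum r_iY_ie_k$ and $\sum r_iY_i^*e_k$ converge in $L^2(\Omega;\mathbb H)$. Therefore, entrywise,
$$MM^*-R=\sum_{i\ne j}r_ir_jY_iY_j^*,\qquad M^2-\sum Y_i^2=\sum_{i\ne j}r_ir_jY_iY_j.$$
Let $q_{kl}=\sum_i|(A_i)_{kl}|^2$. This array is symmetric and $\sum_lq_{kl}\le\lambda_k$. By orthogonality and Fatou's lemma,
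$$\mathbb E\|MM^*-R\|_2^2\le2\operatorname{tr}\Gamma^2,\qquad\mathbb E\Big\|M^2-\sum Y_i^2\Big\|_2^2\le2\sum_k\Gamma_{kk}R_{kk}\le\sum_{k,l}\lambda_k^{1-3\alpha}\lambda_l^{-\alpha}q_{kl}.$$
With $x=\min(\lambda_k,\lambda_l)$, the coefficient of $q_{kl}$ is at most $C(x^{-\alpha}+x^{1-4\alpha})$. The last sum is therefore at most $C\sum_k(\lambda_k^{1-\alpha}+\lambda_k^{2-4\alpha})$. It is finite because $p(1-\alpha)=\frac{p^2}{2p-1}>1$ and $p(2-4\alpha)=\frac{2p}{2p-1}>1$.

The map $f\mapsto(Y_if)_i$ from $\mathbb H$ to $\ell^2(\mathbb H)$ is compact, since $\sum Y_i^*Y_i\preceq\Gamma$. The map $f\mapsto(Y_i^*f)_i$ is bounded. Hence $\sum Y_i^2$ and $G-R$ are compact. Modulo compact operators we thus have $M^2=0$ and $MM^*=G$ a.s. In a $C^*$-algebra, $x^2=0$ implies $\|x+x^*\|=\|x\|$. Applying this in the Calkin algebra gives
$$\|\widetilde S\|_{\rm ess}^2=\|G\|_{\rm ess}\qquad\text{a.s.}$$

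*Step 2: the upper bound.* Put $\Phi_l=\sum_iA_ie_l\otimes A_ie_l$. Then $\operatorname{tr}\Phi_l\le\lambda_l$, $\sum_l\Phi_l\preceq V$, and
$$G=\sum_l\lambda_l^{-\alpha}V^{-\alpha/2}\Phi_lV^{-\alpha/2}.$$
Each term has finite trace, because $\sum_k\lambda_k^{-\alpha}q_{kl}\le\sum_k\lambda_k^{1-\alpha}$. So finitely many terms may be discarded without changing $\|G\|_{\rm ess}$.

Let $\tau_l=\sum_{j\ge l}\lambda_j$ and $J_l=(\tau_{l+1},\tau_l]$. Since $\tau_l\sim l^{1-p}/(p-1)$,
$$\lambda_l^{-\alpha}=(1+o(1))\big((p-1)s\big)^{\alpha-1}\quad\text{uniformly for }s\in J_l,\text{ as }l\to\infty.\tag{4.4}$$
Apply Lemma 4.1(a) with $w(s)=(\Phi_l/\lambda_l)^{1/2}$ on $J_l$ for $l\ge l_0$, and $w=0$ elsewhere. Letting $l_0\to\infty$ gives $\|G\|_{\rm ess}\le(p-1)^{\alpha-1}\gamma=c_p^2$. The finiteness assertion follows from $\pm S-cV^\alpha=V^{\alpha/2}(\pm\widetilde S-cI)V^{\alpha/2}$.

*Step 3: attainment.* Fix $0<\gamma'<\gamma$ and take $D,v,y$ from Lemma 4.1(b). Let $\eta\to0$. Since $\lambda_{k+1}/\lambda_k\to1$, we can choose distinct indices $k_1,\dots,k_d$ with
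$$\eta D_{jj}\le\lambda_{k_j}=(1+o(1))\,\eta D_{jj}.$$
Identify $\mathbb C^d$ with the span of the $e_{k_j}$, and set
$$y_l=\lambda_l^{-1/2}\int_{J_l}y(s/\eta)\,ds,\qquad A_l=y_l\otimes e_l+e_l\otimes y_l.$$
Only indices $l\asymp\eta^{-1/(p-1)}$ contribute. For small $\eta$ they differ from the indices $k_j\asymp\eta^{-1/p}$. By Cauchy–Schwarz, $|y_l|^2\le\lambda_l$ and $\sum y_l\otimes y_l\preceq\eta D$. Thus
$$\sum A_l^2=\sum y_l\otimes y_l+\sum|y_l|^2e_l\otimes e_l\preceq V.$$
By (4.4) and convergence of Riemann sums, for every choice of signs,
$$\frac{|\widetilde SV^{\alpha/2}v|^2}{|V^{\alpha/2}v|^2}=\frac{\sum_l\lambda_l^{-\alpha}|\langle v,y_l\rangle|^2}{\langle V^\alpha v,v\rangle}\longrightarrow(p-1)^{\alpha-1}\frac{\int s^{\alpha-1}|\langle v,y(s)\rangle|^2ds}{\langle D^\alpha v,v\rangle}>(p-1)^{\alpha-1}\gamma'.$$
The finite matrix $\widetilde S$ is block off-diagonal, so its spectrum is symmetric.

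Now let $\gamma'\uparrow\gamma$ along a sequence, and let the corresponding $\eta$ decrease so fast that the index sets used are disjoint. The direct sum of these examples is admissible. For every $c<c_p$, infinitely many of its blocks contribute a positive eigenvalue to each of $\pm S-cV^\alpha$, and $\|\widetilde S\|_{\rm ess}=c_p$. $\square$

## 5. Application: directional error bounds for integral operators

Let $K$ be a measurable positive definite kernel with separable reproducing kernel Hilbert space $H_K$ and $\kappa=\sup_xK(x,x)<\infty$. Write $K_x=K(\cdot,x)$. For an i.i.d. sample $x_1,\dots,x_n$ from a distribution $\Pi$, put
$$L_K=\int K_x\otimes K_x\,d\Pi(x),\qquad L_{K,n}=\frac1n\sum_{i=1}^nK_{x_i}\otimes K_{x_i}.$$
The quadratic form of $L_{K,n}-L_K$ at $f\in H_K$ is the error $\frac1n\sum|f(x_i)|^2-\int|f|^2d\Pi$. The norm estimate in [Min17] bounds it by a multiple of $n^{-1/2}\|f\|_{H_K}^2$. Under polynomial decay, the full norm of $f$ is needed only at order $1/n$.

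**Corollary 5.1.** *Suppose that $\lambda_k(L_K)\le\rho k^{-p}$ for all $k$. For $u\ge1$ and $0<\varepsilon\le1$, with probability at least $1-e^{-u}$,*
$$\pm(L_{K,n}-L_K)\preceq(1+\varepsilon)\sqrt{\frac{2\kappa u}n}\,L_K^{1/2}+\frac C\varepsilon\left(\sqrt{\frac\kappa n}\,\rho^{1/2-\alpha}L_K^\alpha+\frac{\kappa u}nI\right).$$
*There are $K$ and $\Pi$ with $\kappa=1$ and $\lambda_k(L_K)\asymp k^{-p}$ for which the exponent is optimal: if $\alpha$ is replaced by any $\beta>\alpha$, then for any fixed $u,\varepsilon,C$ the probability of this inequality tends to $0$ as $n\to\infty$.*

*Proof.* The operator $\xi_i=K_{x_i}\otimes K_{x_i}-L_K$ is a difference of two positive operators of norm at most $\kappa$, so $\|\xi_i\|\le\kappa$. Also,
$$\mathbb E\xi_i^2\preceq\int K(x,x)\,K_x\otimes K_x\,d\Pi\preceq\kappa L_K.$$
Apply Theorem 2.1 to $X_i=\xi_i/n$ with $U=\kappa/n$, $V=\kappa L_K/n$ and $\sigma^2=\kappa\rho/n$.

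For the second assertion, let $\{g_j\}_{j\ge0}\cup\{f_l\}_{l\ge1}$ be orthonormal, and let $B_j=\{l:2^j\le l<2^{j+1}\}$. Give the point $(l,\pm)$ mass $\pi_l/2$, where $\pi_l\propto l^{-p}$. For $l\in B_j$, assign to it the feature vector $(g_j\pm f_l)/\sqrt2$, and let $K$ be the inner product of the features. Then $L_K$ is diagonal. Its eigenvalues are $\pi_l/2$ on $f_l$ and $\mu_j/2$ on $g_j$, where $\mu_j=\sum_{l\in B_j}\pi_l\asymp2^{-j(p-1)}$. Hence $\lambda_k(L_K)\asymp k^{-p}$.

We may assume $\alpha<\beta\le1/2$. For fixed $j$, the inequality with exponent $\beta$ and (2.1) imply
$$n\sum_{l\in B_j}|\langle(L_{K,n}-L_K)g_j,f_l\rangle|^2\le C'2^{-j\beta(2p-1)}+o(1)\qquad(n\to\infty),$$
with $C'$ independent of $j$. By the central limit theorem, the left side converges in law to $\frac14\sum_{l\in B_j}\pi_lN_l^2$, where the $N_l$ are independent standard Gaussians. As $j\to\infty$, this variable divided by $\mu_j$ tends to $1/4$ in probability. On the other hand, $2^{-j\beta(2p-1)}=o(\mu_j)$. Letting first $n\to\infty$ and then $j\to\infty$ proves the claim. $\square$

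## References

[AW02] R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inform. Theory*, 48(3):569–579, 2002.

[Car24] T. Carvalho Corso. A generalized three lines lemma in Hardy-like spaces. Preprint, 2024.

[CR24] T. Carvalho Corso and T. Ried. On a variational problem related to the Cwikel–Lieb–Rozenblum and Lieb–Thirring inequalities. arXiv:2403.04347, 2024.

[Hir53] I. I. Hirschman. A convexity theorem for certain groups of transformations. *J. Analyse Math.*, 2:209–218, 1953.

[HKZ11] D. Hsu, S. M. Kakade, and T. Zhang. Dimension-free tail inequalities for sums of random matrices. arXiv:1104.1672, 2011.

[Kos98] H. Kosaki. Arithmetic–geometric mean and related inequalities for operators. *J. Funct. Anal.*, 156:429–451, 1998.

[KR05] T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. *Ann. Probab.*, 33(3):1060–1077, 2005.

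[Min17] S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.*, 127:111–119, 2017. We follow the early preprint version of arXiv:1112.5448.

[MR26] D. Martinez-Taboada and A. Ramdas. Intrinsic dimension concentration inequalities for self-adjoint operators. arXiv:2602.13465, 2026.

[Tro11] J. A. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 16:262–270, 2011.

[Tro12] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12:389–434, 2012.

[WR25] H. Wang and A. Ramdas. Positive semidefinite matrix supermartingales. arXiv:2401.15567, version of October 2025.
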